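# A REGULAR EMBEDDING THAT REACHES TOPOLOGICALLY FORCED FEASIBLE POINTS

Claude

*Autonomous unpublished manuscript*

Regularity in the sense of Jongen, Jonker and Twilt allows one to follow the critical curves of an embedding, but it does not ensure that they lead to $t=1$. We study when this can be ensured. Suppose it is known that the inequality constraints hold on a set $D$, and that the vector of the $m$ equality constraints points roughly in a given direction $\varphi$ on $A\subset D$. Both sets are finite unions of rational boxes. Assume that $A$ is contractible in $D$, or that $m$ is even or equal to 1, or that $\dim D\le 2m-3$. We prove that some generically regular embedding finds a feasible point of all feasible problems of this class, without jumps, if and only if $\varphi$ has no nowhere vanishing extension to $D$. The embedding is semialgebraic, evaluates the data on a moving grid and needs no constraint qualification. We have no useful bound on its size, and the point reached need not be stationary. For conditions on the boundary of a cube, with more variables than equations, every definable regular embedding with only one moving evaluation point fails on an open set of problems.

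Keywords: Jongen–Jonker–Twilt regularity, embedding, path-following, feasibility, extension problem

Classification: 90C31, 65H20, 55S36

## 1. INTRODUCTION

We deal with the program
$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\ge0\},$$
where $f$, $h=(h_1,\dots,h_m)$ and $g=(g_1,\dots,g_s)$ are of class $C^3$, $n\ge2$, $1\le m\le n$ and $s\ge0$.

An embedding $\Phi$ replaces $P$ by a family $\Phi(P)(t)$, $t\in[0,1]$, with a known solution at $t=0$, which represents $P$ at $t=1$. One then follows the generalized critical points of the family. Two things are needed. These points must form curves with manageable singularities, and the curves issuing from the starting point must arrive at $t=1$.

The first requirement is *JJT*-regularity [17]. Bouza Allende and Guddat [5] study it for a multiplier embedding and describe it as a necessary condition for success. Much less is known about the second. Dentcheva et al. [7] found that, in the worst case, all connected components of the critical set have to be located. Positive results assume the Mangasarian–Fromovitz constraint qualification along the whole embedding [2, 16], or a normal cone condition [11]. The main obstacle is feasibility. From a feasible point one can continue by descent, but no jump is available in general when a component of the parametric feasible set disappears [15].

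Some information about $P$ is indispensable, since a small feasible set can be hidden away from any curve. The classical form of such information is a boundary condition. Continuation methods are known to succeed under conditions that give a non-zero degree or a related count of solutions [1, 6, 22].

In optimization, however, $n>m$, and the degree misses many conditions that force feasibility. For instance, a map $h:\mathbb R^4\to\mathbb R^3$ that is close to the Hopf map on the boundary of a cube must vanish inside, although every degree associated with its boundary values is zero. The complete existence criterion is non-extendability, see Franek and Krčál [12], and Musin [18] for Sperner-type versions. These results work with a triangulation that resolves the data. They do not provide a curve to follow.

In this paper we prove that path-following can match this criterion. We construct a semialgebraic embedding that evaluates the data on a grid with fixed nodes at distance $1/L$ and $N$ moving nodes between consecutive fixed ones. Under any one of the three assumptions in the abstract, the following holds.

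- There is an $N$, depending only on $n$, $m$ and $L$, for which the embedding reaches $t=1$ on every problem whose feasibility is certified at resolution $1/L$ (Definition 2.1 and Theorem 4.4). No bound on the derivatives of the data is involved.
- For almost every choice of a small parameter, the embedding is generically *JJT*-regular on $[0,1)$ (Theorem 4.5).
- If a boundary condition does not force feasibility, then every regular embedding fails on an open set of feasible problems. So the criterion is exact (Theorem 4.7).

The standard, penalty and multiplier embeddings evaluate the data at one moving point. Theorem 4.8 shows that no definable regular embedding of that form can achieve the same for conditions on the boundary of a cube with $n>m$.

Several ideas are borrowed. The conversion of inequalities by a flat function and the compactifying ball come from [5]. The topological principle is that homotopy classes can be detected by counting, modulo a prime, over boundedly many points at a time. It is due, in a different form, to Podkorytov [19], and is related to Anderson's spectral sequence for mapping spaces [3]. We derive the version we need from theorems of Dwyer [9] and Sullivan [23].

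Section 2 contains the definitions and the quoted results. The embedding is presented in Section 3, and the theorems are proved in Section 4.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

### Notations

A problem is identified with the map $P=(f,h,g)\in C^3(\mathbb R^n,\mathbb R^{1+m+s})$. This space carries the strong topology. A set is *generic* if it contains a countable intersection of open dense sets. *Definable* refers to an o-minimal expansion of the real field [8]. This covers formulas built from algebraic operations, case distinctions and the exponential function.

Let $K=[0,1]^n$. For an integer $L\ge1$, divide $K$ into $L^n$ equal cubes. Their closed faces, of all dimensions, are the *cells*, and $\alpha(x)$ is the smallest cell containing $x$. A set is *cubical* if it is a union of cells for some $L$. A pair of cubical sets $A\subset D$ is *admissible* if at least one of the following holds:

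(A1) the inclusion $A\to D$ is homotopic to a constant, as happens when $D$ is convex;

(A2) $m$ is even or $m=1$;

(A3) $\dim D\le2m-3$.

**Definition 2.1.** The problem $P$ is *$L$-certified* if there is an admissible pair $A\subset D$ of unions of cells such that

- $g\ge0$ on $D$;
- $0\notin\operatorname{conv}h(\alpha)$ for every cell $\alpha\subset A$;
- $h|_A$ has no continuous extension $D\to\mathbb R^m\setminus\{0\}$.

Such a problem has a feasible point in $D$. Nothing is assumed about $h$ outside $A$.

### On embeddings and JJT-regularity

A feasible point $(y,t)$ of a one-parametric problem is a *generalized critical point* (g.c. point) if the $y$-gradients of the objective and of the active constraints are linearly dependent. For the five Types of g.c. points we refer to [15, 17]. Near a point of one of these Types, the g.c. points form finitely many arcs. The Types are not affected by a smooth change of the parameter, nor by multiplying all functions by a positive smooth function of $t$.

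**Theorem 2.2.** (cf. [13] and [5, Section 2]) Consider a one-parametric problem with $C^3$ data.

(a) Add $b^Ty+y^TCy$, with $C$ symmetric, to the objective, and an affine function of $y$ to each constraint. Every measurable set of coefficients for which some g.c. point is not of Type 1–5 has measure zero.

(b) If all g.c. points in a compact set are of Types 1–5, then this remains true after any sufficiently $C^3$-small perturbation.

**Definition 2.3.** An *embedding* $\Phi$ is given by $C^3$ maps $\xi_1,\dots,\xi_k:\mathbb R^{\bar n}\times\mathbb R\to\mathbb R^n$, the *evaluation points*, and a $C^3$ map $\Psi$. The objective and the constraints of $\Phi(P)(t)$ are the components of
$$\Psi\big(y,t,P(\xi_1(y,t)),\dots,P(\xi_k(y,t))\big).$$
We require three properties.

(E1) The feasible sets for $t\in[0,1]$ lie in a compact set independent of $P$.

(E2) There is a $y^0$ such that $(y^0,0)$ is a g.c. point for every $P$.

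(E3) If $y$ is feasible for $\Phi(P)(1)$, then some $\xi_i(y,1)$ belongs to $M$.

Let $\Sigma(P)$ be the compact set of g.c. points with $0\le t\le1$, and let $\Gamma(P)$ be its connected component containing $(y^0,0)$. The embedding *succeeds* on $P$ if $\Gamma(P)$ contains a point with $t=1$, and *fails* otherwise. Thus every branch may be explored, but no jump is allowed.

We call $\Phi$ *regular* if, for generic $P$, all g.c. points with $0\le t<1$ are of Types 1–5. The negative results use a weaker property. We call $\Phi$ *thin* if, for a dense set of problems, the evaluation points of these g.c. points meet $K$ in a set of two-dimensional Hausdorff measure zero. Regular embeddings are thin. An embedding is definable, or semialgebraic, if $\Psi$ and the $\xi_i$ are.

**Lemma 2.4.** Failure persists under sufficiently small $C^1$ perturbations of the parametric problem and small displacements of the starting g.c. point, provided the feasible sets stay in a fixed compact set.

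*Proof.* In a compact space, a component that misses a closed set is separated from it by an open and closed set. Hence $\Sigma(P)$ is covered by two disjoint open sets, one of which contains $(y^0,0)$ and misses $\{t=1\}$. Limits of g.c. points of $C^1$-convergent problems are g.c. points. So the same two sets cover the g.c. points of all nearby problems. $\square$

### Tools from topology

For a prime $p$, a *$p$-space* is a space with finitely many path components, possibly none, whose homotopy groups $\pi_i$, $i\ge1$, are finite $p$-groups at every base point. Cochains are singular, with coefficients in $\mathbb F_p$.

Given maps $E_0\to E\leftarrow E_1$, let $\Pi$ be the space of triples $(e_0,\gamma,e_1)$, where $\gamma$ is a path in $E$ joining the images of $e_0$ and $e_1$. The spaces $E_0\times E^j\times E_1$ are linked by coface maps $d^0,\dots,d^{j+1}$. Each of them repeats one entry, the first and last entries being repeated through their images in $E$ [20]. Evaluating $\gamma$ at $j$ ordered times gives maps $\Delta^j\times\Pi\to E_0\times E^j\times E_1$. They induce a natural map from the total complex,
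$$\bigoplus_{j\ge0}C^{*+j}(E_0\times E^j\times E_1)\longrightarrow C^*(\Pi).\tag{1}$$

**Theorem 2.5.** (Dwyer [9], see also [4, 21]) If $E_0$, $E$ and $E_1$ are $p$-spaces, then (1) induces an isomorphism in cohomology.

For connected spaces this is the strong convergence of the Eilenberg–Moore spectral sequence. Dwyer's hypothesis is that $\pi_1E$ acts nilpotently on the mod $p$ homology of the homotopy fibre. It holds because $\pi_1E$ is a finite $p$-group.

The general case reduces to the connected one. Assign to a point of $E_0\times E^j\times E_1$ the sequence of components of $E$ determined by its entries, with consecutive repetitions deleted. The cofaces preserve this word, so the total complex splits. Words of length one give the connected case. For a longer word, let $i$ be the number of initial $E$-entries in the first component. Define $S$ on chains as $(-1)^i$ times the deletion of the $i$th such entry, with $S=0$ if $i=0$. For the alternating sum $d$ of the cofaces one has $Sd+dS=-\mathrm{id}$. So these summands are acyclic.

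**Theorem 2.6.** (Sullivan [23, Section 3]) Let $d\ge2$. If a map from a finite complex to $S^d$ is not null-homotopic, then neither is its composition with some map from $S^d$ to a space with finite homotopy groups.

**Theorem 2.7.** (Holonomic approximation, [10, Theorem 3.1.1]) Let $S\subset\mathbb R^n$ be a compact submanifold of positive codimension, possibly with boundary. Let a smooth map $P$ and a smooth matrix field $H$ be given near $S$. For every $\epsilon>0$ there are a diffeomorphism $\vartheta$ of $\mathbb R^n$, moving points by less than $\epsilon$, and a smooth map $\tilde P$ near $\vartheta(S)$, such that $\|\tilde P-P\|<\epsilon$ and $\|D\tilde P-H\|<\epsilon$ there.

## 3. PROPOSED EMBEDDING

Fix $L,N\ge1$, and put $\chi(v)=\min\{v,0\}^4$. The violation of the constraints is measured by
$$r(x)=\frac{(h(x),\chi(g(x)))}{\sqrt{1+\|h(x)\|^2+\|\chi(g(x))\|^2}}\in\mathbb R^{m+s},$$
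where $\chi$ acts componentwise. Then $\|r\|<1$, and $r(x)=0$ exactly on $M$. Let $V=\{\pm e_1,\dots,\pm e_{m+s}\}$.

A *slab* $b=(j,l)$ consists of a direction $j\in\{1,\dots,n\}$ and an interval $[(l-1)/L,\,l/L]$. We number the $nL$ slabs in some order. For each slab take variables $u_{b,1},\dots,u_{b,N}$, and put
$$u_{b,0}=1-\sum_{i=1}^Nu_{b,i},\qquad w_{b,i}=\chi\Big(\frac1{2N+2}-u_{b,i}\Big),\quad i=0,\dots,N.$$
At least one $w_{b,i}$ is positive. The nodes of the slab are
$$\frac{l-1}{L}+\frac1L\cdot\frac{w_{b,0}+\dots+w_{b,i-1}}{w_{b,0}+\dots+w_{b,N}},\qquad i=0,\dots,N+1.$$
Nodes $i$ and $i+1$ coincide whenever $u_{b,i}\le1/(2N+2)$. Thanks to the flatness of $\chi$, these collisions will survive perturbations of the constraints.

The nodes define a product grid with $k=(L(N+1)+1)^n$ points. We index them by the equally spaced grid $G\subset K$ of the same size, and write $x_\sigma(u)$, $\sigma\in G$. Note that $x_\sigma(u)\in\alpha(\sigma)$. Put $r_\sigma=r(x_\sigma(u))$.

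The variables are $y=(u,\lambda,z)$ with $\lambda,z\in\mathbb R^G$, so $\bar n=nLN+2k$. With $\gamma=1/(100(m+s))$, consider the problem
$$\min\ \ t\,\frac{\sum_\sigma\lambda_\sigma^2f(x_\sigma(u))}{\|\lambda\|^2+\chi(\|\lambda\|^2-\gamma)}+(1-t)\Big(\sum_b\sum_{i=1}^Nu_{b,i}+\sum_\sigma z_\sigma\Big)$$
subject to
$$
\begin{aligned}
&\text{(C1)}\quad t\lambda_\sigma\|r_\sigma\|^2+(1-t)(\lambda_\sigma-1)=0,&&\sigma\in G,\\
&\text{(C2)}\quad u_{b,i}\ge0,&&\text{all } b,\ i=0,\dots,N,\\
&\text{(C3)}\quad z_\sigma-\langle a,\,t\,r_\sigma+(1-t)e_1\rangle\ge0,&&\sigma\in G,\ a\in V,\\
&\text{(C4)}\quad \|\lambda\|^2-\gamma\ge0,\\
&\text{(C5)}\quad 5\bar n-\|y\|^2\ge0.
\end{aligned}
$$
To this problem we add $(1-t)$ times a perturbation as in Theorem 2.2(a), with coefficient vector $q$. The result is denoted by $\Phi_q(P)(t)$. The evaluation points $x_\sigma$ and the map $\Psi$ are semialgebraic and of class $C^3$.

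The vector $q$ ranges over a small open ball $Q$ around $0$, independent of $P$. We choose $Q$ so that the affine perturbations are bounded by $\varepsilon=\min\{\gamma/2,\,1/(2N+2)\}$ on $\{\|y\|^2\le6\bar n\}$. By (C5), this ball then contains all feasible points for $t\in[0,1]$. The next proof may shrink $Q$ once more.

**Proposition 3.1.** Let $q\in Q$.

(a) $\Phi_q(P)(0)$ does not depend on $P$. It has a unique global minimizer $y^0$, which is of Type 1 and depends continuously on $q$.

(b) $\Phi_q(P)(1)$ is feasible if and only if $M\cap K\ne\emptyset$. Its optimal value is then $\min_{M\cap K}f$. At a global solution, every $x_\sigma(u)$ with $\lambda_\sigma\ne0$ minimizes $f$ on $M\cap K$.

In particular, $\Phi_q$ satisfies (E1)–(E3).

*Proof.* (a) At $t=0$, consider the linear systems formed by (C1), by $N$ of the constraints (C2) for each slab, and by (C3) with $a=e_1$, all taken as equations. They are nonsingular for $q=0$, hence for small $q$. For $q=0$, the unique minimizer is $u=0$, $\lambda=z=(1,\dots,1)$. It solves one of these systems, and its inequality multipliers equal 1. These properties persist for small $q$.

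(b) At $t=1$ the perturbation vanishes. By (C1), $\lambda_\sigma\ne0$ implies $x_\sigma(u)\in M$, and $\lambda\ne0$ by (C4). So the objective is a weighted mean of values of $f$ on $M\cap K$. Conversely, any $x\in M\cap K$ equals $x_\sigma(u)$ for some $\sigma$ and some $u$ satisfying (C2). Take $\lambda$ to be the $\sigma$th unit vector and $z=(1,\dots,1)$. $\square$

The index $(\sigma,a)$ of a constraint (C3) will be called a *label* of $\sigma$.

**Proposition 3.2.** Let $q\in Q$, and let $(y,t)$ be feasible with $0\le t<1$.

(a) Some grid point satisfies $t\|r_\sigma\|^2\le15\sqrt{(m+s)k}\,(1-t)$.

(b) If (C4) is active, then $t>0$ and $\langle a,r_\sigma\rangle>0$ for every active label $(\sigma,a)$.

(c) If (C2) is active for $(b,i)$, then $w_{b,i}=0$. At most $N$ of these constraints are active in each slab.

(d) If every $\sigma$ has an active label, then (C5) is inactive. If $t=0$, then only labels $(\sigma,e_1)$ can be active.

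*Proof.* By (C1),
$$\lambda_\sigma\Big(1+\frac{t\|r_\sigma\|^2}{1-t}\Big)\in[1-\varepsilon,1+\varepsilon].\tag{2}$$

(a) By (C4), some $\lambda_\sigma^2$ is at least $\gamma/(2k)$. Insert this in (2).

(b) If (C4) is active, then $\lambda_\sigma^2\le3\gamma/2$, so $\lambda_\sigma\le1/(8\sqrt{m+s})$ for all $\sigma$. By (2), $t\|r_\sigma\|^2\ge6\sqrt{m+s}\,(1-t)$. As $\|r_\sigma\|<1$, it follows that $t\|r_\sigma\|_\infty\ge6(1-t)$. Comparing an active label with the other labels of $\sigma$ gives
$$t\langle a,r_\sigma\rangle\ge t\|r_\sigma\|_\infty-2(1+\varepsilon)(1-t)>0.$$

(c) An active constraint gives $|u_{b,i}|\le1/(2N+2)$, while $\sum_iu_{b,i}=1$.

(d) In the first case all coordinates of $y$ lie in $[-2,2]$, so $\|y\|^2\le4\bar n$. At $t=0$ we have $z_\sigma\ge1-\varepsilon$, while an active label with $a\ne e_1$ would give $z_\sigma\le\varepsilon$. $\square$

**Remark 3.3.** The grid is never refined. For polynomial data of a given degree, the sets $\Sigma(P)$ form a semialgebraic family. So, for regular problems, the number of singular points with $t<1$ is bounded in terms of the degree and of $n,m,s,L,N$, however steep the data or small the feasible set.

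**Example 3.4.** Let $n=4$, $m=3$, $D=K$ and $A=\partial K$. Write $x-(\frac12,\dots,\frac12)=(\zeta_1,\zeta_2)\in\mathbb C^2$, and let
$$\varphi(x)=\frac{(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2)}{|\zeta_1|^2+|\zeta_2|^2}$$
be the Hopf map. Consider the problems with $g>0$ on $K$ and $\langle h,\varphi\rangle>\frac12\|h\|$ on $\partial K$. All of them are feasible, but $M$ can lie in any prescribed small ball in $K$. By the results below, one embedding $\Phi_q$ succeeds on all of them, whereas no definable regular embedding with one moving evaluation point does.

## 4. MAIN RESULTS

We first describe the combinatorics of colliding nodes. Fix a union of cells $D$.

A *carrier* on $D$ is a family $Y=(Y_\alpha)$ of subspaces of some space, indexed by the cells of $D$, with $Y_\alpha\subset Y_\beta$ whenever $\alpha\subset\beta$. A continuous map on a subset of $D$ is *carried* by $Y$ if it sends each $x$ into $Y_{\alpha(x)}$.

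For a vector $\kappa=(\kappa_b)$ of non-negative integers, let $G^\kappa$ be the product grid with $\kappa_b$ equally spaced interior nodes in slab $b$, besides the fixed nodes. Put $|\kappa|=\sum_b\kappa_b$ and
$$X^\kappa=\prod_{x\in G^\kappa\cap D}Y_{\alpha(x)}.$$
Let $\kappa_b\ge1$ and $0\le i\le\kappa_b$. Merging nodes $i$ and $i+1$ of slab $b$ gives a map $G^\kappa\to G^{\kappa-e_b}$ that sends each $x$ into $\alpha(x)$. Composition with it defines $d^{b,i}:X^{\kappa-e_b}\to X^\kappa$.

Let $Z=(\Delta^N)^{nL}$ be the polytope defined by the unperturbed constraints (C2). A face $\tau$ of $Z$ is a family of non-empty sets $S_b\subset\{0,\dots,N\}$, the indices of the coordinates allowed to be positive. Its *type* is $\kappa(\tau)=(|S_b|-1)_b$. Let $\tau_{b,i}$ be the face obtained by deleting the $i$th element of $S_b$, counted from 0.

A *homological section of order $N$* of $Y$ is a family of singular chains $c_\tau\in C_{\dim\tau}(X^{\kappa(\tau)})$ such that the coefficients of $c_\tau$ sum to 1 when $\tau$ is a vertex, and
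$$\partial c_\tau=\sum_{b:\,\kappa_b\ge1}\ \sum_{i=0}^{\kappa_b}(-1)^{\kappa_1+\dots+\kappa_{b-1}+i}\,d^{b,i}_*c_{\tau_{b,i}},\qquad\kappa=\kappa(\tau).\tag{3}$$
The signs are the usual incidence numbers of $Z$.

The *pattern* of $P$ is the carrier
$$Y_\alpha(P)=\bigcup_{x\in\alpha}\operatorname{conv}\{a\in V\mid\langle a,r(x)\rangle>0\}.$$
For given $L$, only finitely many patterns exist.

We now prove three lemmas. The first turns a failure of path-following into a homological section.

**Lemma 4.1.** If $q\in Q$ and $\Phi_q$ fails on $P$, then the pattern of $P$ on $D$ has a homological section of order $N$ with integer coefficients.

*Proof.* For $t<1$, divide the constraints by $1-t$. The constant terms of the perturbation become free additive parameters. By Sard's theorem and Lemma 2.4, we may change $q$ slightly so that $\Phi_q$ still fails and the following holds. Wherever $t<1$ and at least $\bar n$ constraints vanish, their gradients with respect to $(y,t)$ are linearly independent. The component $\Gamma=\Gamma(P)$ is compact and lies in $\{t<1\}$.

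*Step 1: counting.* Put $\ell=\bar n+1-k=nLN+k+1$, and give (C4) the index $*$. We consider lists of indices of (C2)–(C4) that are *full*, meaning that they contain a label of every $\sigma$.

For a full list $J$ of length $\ell$, let $\deg(J)$ be the signed number of points of $\Gamma$ at which $J$ is active. The sign is that of the determinant formed by the gradients of (C1), followed by those of $J$. The number $\deg(J)$ is alternating in $J$.

Now let $J$ be a full list of $\ell-1$ distinct indices. A feasible point at which $J$ is active has $\bar n$ active constraints, counting (C1), and so it is a g.c. point. Hence the points of $\Gamma$ at which $J$ is active form a compact one-dimensional manifold. By Proposition 3.2(d), at each of its end points either exactly one further constraint of (C2)–(C4) is active, or $t=0$.

The case $t=0$ occurs only if $J$ consists of $N$ indices of (C2) for each slab and of the labels $(\sigma,e_1)$. By the proof of Proposition 3.1(a), there is then at most one such end point, and the curve is transversal to $\{t=0\}$ there.

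Orient the curve by the gradients of its defining constraints. The two ends of an arc then have opposite signs. Therefore
$$\sum_j\deg(J,j)=\begin{cases}\pm1&\text{if there is an end point with }t=0,\\0&\text{otherwise.}\end{cases}\tag{4}$$

*Step 2: a chain map.* Let $\Delta_V$ be the abstract simplex on $V$, and number the elements of $G$ from 1 to $k$. A face $C$ of the product $(\Delta_V)^G$ is given by non-empty sets $V_\sigma\subset V$. Write it as the list of its labels, ordered first by $\sigma$. Give $C$ the product orientation multiplied by $(-1)^{\sum_\sigma(\sigma-1)(|V_\sigma|-1)}$. Then deleting the entry in position $i$ of the list, counted from 0, has incidence number $(-1)^i$.

For a list $I$ of indices of (C2), put
$$c(I)=(-1)^{(\ell-1)|I|}\sum_C\deg(*,C,I)\,C.$$
This is a chain of dimension $nLN-|I|$. Applying (4) to the lists $(*,C',I)$ gives
$$\partial c(I)=\sum_jc(I,j),$$
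where $j$ runs over the indices of (C2). The list $I$ determines a face of $Z$. Orient the face $(I,j)$ as part of the boundary of the face $I$. Then $c$ is a chain map from the cellular chains of $Z$ to those of $(\Delta_V)^G$.

Let $I_0$ consist of the indices $(b,i)$ with $i\ge1$. It determines a vertex of $Z$. Sum (4) over the lists $(C,I_0)$, where $C$ has exactly one label of each $\sigma$. The total is $\pm1$, coming from the starting point. No $j$ from (C2) contributes, by Proposition 3.2(c). The terms in which $j$ is a second label of some $\sigma$ cancel in pairs, by exchanging the two labels. What remains is
$$\sum_C\deg(C,I_0,*)=\pm1.$$
After a global change of sign if necessary, the coefficients of $c$ sum to 1 at this vertex. As $c$ is a chain map, the same holds at every vertex of $Z$.

*Step 3: the carrier.* Map $(\Delta_V)^G$ affinely to $(\mathbb R^{m+s})^{G\cap D}$, forgetting the factors outside $D$. After barycentric subdivision, we may regard each $c(\tau)$ as a singular chain in that space.

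Let $\pi_\tau:G\cap D\to G^{\kappa(\tau)}\cap D$ be the surjection that merges nodes $i$ and $i+1$ of slab $b$ for all $i\notin S_b$. Define
$$W_\tau=\big\{(v_\sigma)\ \big|\ \operatorname{conv}\{v_\sigma\mid\pi_\tau(\sigma)=x\}\subset Y_{\alpha(x)}(P)\ \text{ for all }x\in G^{\kappa(\tau)}\cap D\big\}.$$
These sets increase with $\tau$.

Consider a point of $\Gamma$ counted in $c(\tau)$. By Proposition 3.2(c), all grid points with $\pi_\tau(\sigma)=x$ lie at one point $x'\in\alpha(x)$. By Proposition 3.2(b), all their active labels satisfy $\langle a,r(x')\rangle>0$. Hence $c(\tau)$ is a chain in $W_\tau$.

The diagonal $X_\tau\subset W_\tau$, on which $v_\sigma$ depends only on $\pi_\tau(\sigma)$, is a copy of $X^{\kappa(\tau)}$. The inclusions between these diagonals are the maps $d^{b,i}$. Moving each $v_\sigma$ linearly to the mean over its fibre of $\pi_\tau$ is a deformation retraction of $W_\tau$ onto $X_\tau$.

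Chain maps with $c(\tau)$ in $W_\tau$ are the 0-cycles of the complex $\prod_\tau C_{*+\dim\tau}(W_\tau)$. Filtering by $\dim\tau$ shows that the inclusion of the subcomplex $\prod_\tau C_{*+\dim\tau}(X_\tau)$ is an isomorphism in homology. So $c$ is homologous to a family satisfying (3). At the vertices it changes only by boundaries, and the sums of coefficients remain 1. $\square$

The second lemma shows that, for $p$-spaces, homological sections of high order exist only if a carried map does.

**Lemma 4.2.** Let $Y$ be a carrier of $p$-spaces that carries no map defined on all of $D$. Then, for all sufficiently large $N$, it has no homological section of order $N$ with coefficients in $\mathbb F_p$.

*Proof.* For a cochain $\omega$ on $X^\kappa$, put
$$\partial_b\omega=\sum_{i=0}^{\kappa_b}(-1)^{\kappa_1+\dots+\kappa_{b-1}+i}(d^{b,i})^*\omega,$$
with $\partial_b\omega=0$ if $\kappa_b=0$. Let $T=\bigoplus_\kappa C^{*+|\kappa|}(X^\kappa)$, with differential $(-1)^{|\kappa|}\delta+\sum_b\partial_b$.

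*Step 1: $T$ is acyclic.* We fill in the slabs one at a time. Let $\mathcal S$ be a set of slabs, and let $\kappa$ be indexed by the others. Form the product set $G^{\mathcal S,\kappa}$ like $G^\kappa$, but using the whole interval of every slab in $\mathcal S$. Let $X^{\mathcal S,\kappa}$ be the space of carried maps on $G^{\mathcal S,\kappa}\cap D$, and let $T_{\mathcal S}$ be the corresponding total complex. Then $T_\emptyset=T$. When $\mathcal S$ contains all slabs, $T_{\mathcal S}=0$ by hypothesis.

All these spaces of carried maps are $p$-spaces. Indeed, build the domain cell by cell. Adding a $j$-dimensional cell gives a fibration, by restriction, whose fibres are empty or homotopy equivalent to a $j$-fold loop space of some $Y_\alpha$. The exact homotopy sequence gives the claim.

Let $b=(j,l)\notin\mathcal S$, and fix the other entries of $\kappa$. Let $E_0$ and $E_1$ be the spaces of carried maps on the parts of the domain with $x_j\le(l-1)/L$ and $x_j\ge l/L$. Let $E$ be the space of carried maps on a cross-section in the open slab. These are $p$-spaces for the same reason. Since $D$ is a union of closed cells and $Y$ is increasing, restriction gives maps $E_0\to E\leftarrow E_1$.

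We have $X^{\mathcal S,\kappa}=E_0\times E^{\kappa_b}\times E_1$, and filling in $b$ gives the space $\Pi$ of Section 2. By naturality, the maps (1) assemble to a map $T_{\mathcal S}\to T_{\mathcal S\cup\{b\}}$. Filter both complexes by the sum of the other entries of $\kappa$. The filtrations are exhaustive and bounded below, so Theorem 2.5 shows that this map is an isomorphism in cohomology. By induction, $T$ is acyclic.

*Step 2: the contradiction.* The constant $1\in C^0(X^0)$ is a cocycle of $T$. So there are cochains $\omega_\kappa\in C^{|\kappa|-1}(X^\kappa)$ with
$$(-1)^{|\kappa|}\delta\omega_\kappa+\sum_b\partial_b\omega_{\kappa+e_b}=\begin{cases}1,&\kappa=0,\\0,&\kappa\ne0.\end{cases}\tag{5}$$
They vanish unless all entries of $\kappa$ are at most some number $R$, which does not depend on $N$.

Suppose that $(c_\tau)$ is a homological section of order $N$. Colour each face $\tau$ of type $\kappa\le(R,\dots,R)$ by the list of numbers
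$$\langle\delta\omega_\kappa,c_\tau\rangle,\qquad\langle(d^{b,i})^*\omega_{\kappa+e_b},c_\tau\rangle\quad\text{for all }b,i.$$
The number of colours is bounded independently of $N$. By the product Ramsey theorem [14], for large $N$ there is a face of type $(R,\dots,R)$ on whose subfaces the colour depends only on the type.

Choose one such subface $\tau(\kappa)$ of each type, and put
$$a_j=\sum_{|\kappa|=j}\langle\delta\omega_\kappa,c_{\tau(\kappa)}\rangle.$$
By (3) and the equality of colours,
$$a_{j+1}=\sum_{|\kappa|=j}\sum_b\langle\partial_b\omega_{\kappa+e_b},c_{\tau(\kappa)}\rangle.$$
Since $\omega_0=0$, equation (5) gives $a_1=1$, and $a_{j+1}=\pm a_j$ for $j\ge1$. But $a_j=0$ for $j>nLR$, a contradiction. $\square$

The third lemma is the only place where admissibility is used. Under (A2) it rests on a periodicity of the kind exploited by Vokřínek [24].

**Lemma 4.3.** Let $A\subset D$ be admissible, and suppose that $\varphi:A\to\mathbb R^m\setminus\{0\}$ does not extend to $D$. Then there are a prime $p$, a $p$-space $F$ and a map $\psi:\mathbb R^m\setminus\{0\}\to F$ such that $\psi\varphi$ does not extend to $D$.

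*Proof.* Extendability depends only on the homotopy class, so we may replace the target by $S^d$, where $d=m-1$. If $d=0$, take $F=S^0$.

Let $d\ge1$. If the primary obstruction in $H^{d+1}(D,A;\mathbb Z)$ is non-zero, then it is non-zero modulo some prime power $p^j$, and we take $F=K(\mathbb Z/p^j,d)$. This settles the case $d=1$.

Assume from now on that $d\ge2$ and that the primary obstruction vanishes. It suffices to find a simply connected $F$ with finite homotopy groups. A high Postnikov section of such a space is a finite product of $p$-spaces, for various $p$, and one of the factors will do.

Under (A1), every extendable map on $A$ is null-homotopic, and conversely. Apply Theorem 2.6 and pass to the universal cover.

Under (A2) or (A3), let $E$ be the Postnikov section of $S^d$ in degrees at most $\max\{d,\dim D-1\}$. Then $\varphi$ does not extend as a map into $E$. By Serre's finiteness theorem, $\pi_iE$ is finite for $i>d$.

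We claim that, for some $\mu$, the space $E$ is the pullback to $K(\mathbb Z,d)$ of a fibration $F_\mu\to K(\mathbb Z/\mu,d)$, where $F_\mu$ is simply connected with finite homotopy groups. For finite coefficients one has
$$H^*(K(\mathbb Z,d))=\varinjlim_\mu H^*(K(\mathbb Z/\mu,d)),$$
the limit being taken with respect to divisibility [23, Section 3]. Suppose that one Postnikov stage of $E$ is such a pullback. By the Serre spectral sequence, its cohomology with finite coefficients is the direct limit of that of the pullbacks $F_{\mu'}$ to $K(\mathbb Z/\mu',d)$, where $\mu\mid\mu'$. So the next $k$-invariant comes from some $F_{\mu'}$. The claim follows by induction.

Let $e\ge1$ annihilate the torsion of $H^{d+1}(D,A;\mathbb Z)$. We show that $F=F_{e\mu}$ works. The integral $d$-cocycle on $A$ defined by $\varphi$ extends to a cocycle $a$ on $D$. An extension $D\to F_{e\mu}$ would give a cocycle $a+a'$ modulo $e\mu$, with $a'$ vanishing on $A$.

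The integral Bockstein of $a'\bmod\mu$ is $e$ times that of $a'$, and hence zero. So $a'\bmod\mu$ lifts to an integral relative cocycle. By the pullback property, the induced map $D\to F_\mu$ lifts to $E$ relative to $A$. This contradicts the non-extendability of $\varphi$. $\square$

We can now prove that the embedding succeeds. No regularity is required for this.

**Theorem 4.4.** For all $n,m,L$ there is an $N_0$ with the following property. If $N\ge N_0$ and $q\in Q$, then $\Phi_q$ succeeds on every $L$-certified problem.

*Proof.* An $L$-certified problem gives a triple consisting of $D$, $A$ and its pattern on $D$. Since $\chi(g)=0$ on $D$, this pattern lies in $\mathbb R^m\setminus\{0\}$ and depends only on $h$. There are finitely many such triples. So it suffices to find $N_0$ for one of them. Fix a problem $(f',h',g')$ that realizes it.

Apply Lemma 4.3 to $h'|_A$. Let $B$ be the mapping cylinder of $\psi$. It is a $p$-space containing $\mathbb R^m\setminus\{0\}$. Define a carrier on $D$ by
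$$B_\alpha=\begin{cases}\{v\in\mathbb R^m\mid\langle v,h'(x)\rangle>0\text{ for some }x\in\alpha\},&\alpha\subset A,\\ B,&\text{otherwise.}\end{cases}$$
For $\alpha\subset A$ we have $0\notin\operatorname{conv}h'(\alpha)$. So some vector has positive inner product with all of $h'(\alpha)$, and $B_\alpha$ is star-shaped with respect to it. Thus all the $B_\alpha$ are $p$-spaces.

The map $h'|_A$ is carried by the contractible sets $B_\alpha$, $\alpha\subset A$. Any two such maps are homotopic, by induction over the cells. A carried map on $D$ would therefore show that $\psi h'|_A$ extends to $D$. So no carried map exists, and Lemma 4.2 provides $N_0$.

Let $P$ be any problem with the same triple, and let $N\ge N_0$. Its pattern is that of $(f',h',g')$, so $Y_\alpha(P)\subset B_\alpha$ for every cell of $D$. If $\Phi_q$ failed on $P$, Lemma 4.1 and reduction modulo $p$ would give a homological section of $(B_\alpha)$ of order $N$. This is impossible. $\square$

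Next comes the genericity theorem. The parameter $q$ is chosen once, and genericity refers to the original data.

**Theorem 4.5.** For all $L,N$ and almost every $q\in Q$, the embedding $\Phi_q$ is regular.

*Proof.* Fix $P$. All functions of the unperturbed problem are affine in $t$, say $(1-t)F_0+tF_1$. Divide by $1-t$ and use the parameter $t'=t/(1-t)$. Then $\Phi_q(P)$ becomes the problem $F_0+t'F_1$ with the perturbation of Theorem 2.2(a).

For $j\ge2$, let $\mathcal R_j$ be the set of pairs $(P,q)$ for which all g.c. points with $0\le t\le1-1/j$ are of Types 1–5. It is open, by (E1) and Theorem 2.2(b). Hence, for fixed $P$, the set of $q$ with $(P,q)\notin\bigcap_j\mathcal R_j$ is measurable. By Theorem 2.2(a), it has measure zero.

It follows that almost every $q$ works simultaneously for all polynomial problems with rational coefficients. Now $\Phi_q(P)$ depends only on $P|_K$, and the problems that agree on $K$ with such a polynomial problem are dense. So, for almost every $q$, each set $\{P\mid(P,q)\in\mathcal R_j\}$ is open and dense. $\square$

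**Remark 4.6.** Let $N\ge N_0$, and let $P$ be $L$-certified with all g.c. points in $0\le t<1$ of Types 1–5. For each $t_0<1$, the g.c. points with $0\le t\le t_0$ form a finite graph. By Theorem 4.4, the component of the starting point in this graph reaches the level $t_0$. Following finitely many arcs therefore yields a grid point with $\|r_\sigma\|^2=O(1-t_0)$, by Proposition 3.2(a). Every accumulation point of these grid points, as $t_0\to1$, is feasible.

We turn to the characterization. Let $A\subset D\subset K$ be cubical with $A\ne K$. If $s=0$, we take $D=K$. For a continuous map $\varphi:A\to S^{m-1}$ and $0<\theta<1$, consider the open class
$$\mathcal C=\{P\mid g>0\text{ on }D,\quad\langle h,\varphi\rangle>\theta\|h\|\text{ on }A\}.$$

**Theorem 4.7.** If $A\subset D$ is admissible, then the following are equivalent.

(i) Every problem in $\mathcal C$ is feasible.

(ii) $\varphi$ has no continuous extension $D\to S^{m-1}$.

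(iii) Some thin embedding succeeds on a dense subset of $\{P\in\mathcal C\mid M\cap K\ne\emptyset\}$.

(iv) For suitable $L,N$ and almost every $q\in Q$, the embedding $\Phi_q$ is regular and succeeds on every $P\in\mathcal C$.

*Proof.* Clearly (iv) implies (iii), and it implies (i) by (E3).

Assume (ii). Choose $L$ so that $A$ and $D$ are unions of cells and $\|\varphi(x)-\varphi(x')\|<\theta$ whenever $x,x'$ lie in one cell of $A$. For $P\in\mathcal C$ and such $x,x'$, we have $\langle h(x),\varphi(x')\rangle>0$. Hence $0\notin\operatorname{conv}h(\alpha)$ for $\alpha\subset A$, and $h|_A$ is homotopic to $\varphi$ in $\mathbb R^m\setminus\{0\}$. So $P$ is $L$-certified, and (iv) follows from Theorems 4.4 and 4.5.

Now suppose that $\varphi$ extends to $D$. It then extends to a neighbourhood of $D$, and to all of $\mathbb R^n$ if $D=K$. Let $h$ be a smooth approximation of this extension, without zeros on a smaller neighbourhood, or on $\mathbb R^n$ if $s=0$. If $s\ge1$, choose $g$ positive on $D$ and negative outside that neighbourhood. This gives an infeasible problem in $\mathcal C$, so (i) fails.

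Let $\Phi$ be any thin embedding. Infeasibility is an open condition, so there is an infeasible $P_0\in\mathcal C$ in the dense set from the definition of thinness. By (E3), $\Sigma(P_0)$ has no point with $t=1$. Its evaluation points form a compact set that is nowhere dense in $K$. Choose a closed ball in the interior of $K\setminus A$ that misses them.

Change $P_0$ inside this ball, keeping $g>0$ on $D$, so that $h$ has a zero at which $Dh$ has rank $m$ and $g>0$. Call the result $P_1$. The problems $\Phi(P_1)$ and $\Phi(P_0)$ agree near $\Sigma(P_0)$. Hence $\Sigma(P_0)$ is open and closed in $\Sigma(P_1)$, and $\Phi$ fails on $P_1$. All problems near $P_1$ have a feasible point in $K$, and $\Phi$ fails on them by Lemma 2.4. So (iii) fails. $\square$

The equivalence of (i) and (ii) is classical, cf. [12]. The new content is that path-following needs nothing beyond it.

Finally, we show that several moving points are needed. An embedding has *one moving point* if $\xi_2,\dots,\xi_k$ are constant.

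**Theorem 4.8.** Let $n>m$, $D=K$ and $A=\partial K$, with $\varphi$ and $\theta$ arbitrary. Every thin definable embedding with one moving point fails on a non-empty open subset of $\mathcal C$.

*Proof.* Let $\mathcal J$ be the space of 1-jets $(x,P(x),DP(x))$ over the interior of $K$. Let $c$ denote the values of $P$ at the distinct constant evaluation points. Whether $(y,t)$ is a g.c. point depends on $P$ only through $c$ and the 1-jet at $\xi_1(y,t)$. Let $W$ be the definable set of pairs $(\text{jet},c)$ that give a g.c. point with $0\le t<1$.

*Step 1: for almost every $c$, the fibre $(\overline W)_c$ has codimension at least $n-1$ in $\mathcal J$.* Closure preserves the dimension of a definable set. So, by the fibre dimension formula [8], it suffices to prove the claim for $W_c$.

Partition $W$ into finitely many $C^1$ manifolds, and let $c$ be a regular value of all their projections. Suppose that a piece of $W_c$ has codimension $e\le n-2$. Choose a small $e$-disc in $\mathcal J$ that crosses it transversally. We can take it to be a section over an embedded disc $\Delta\subset\operatorname{int}K$ that avoids the constant evaluation points.

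By Theorem 2.7, there is a problem, with values $c$, whose 1-jet approximates this section along $\Delta'=\vartheta(\Delta)$. A transversal intersection survives $C^0$-small perturbations. So, for every nearby problem, every small translate of $\Delta'$ contains the moving point of a g.c. point with $t<1$. By thinness, for some nearby problem these points form a set of two-dimensional Hausdorff measure zero. Since $e\le n-2$, almost every translate of $\Delta'$ misses such a set. This is a contradiction.

*Step 2: a wall around the feasible set.* Fix a closed ball $U\subset\operatorname{int}K$ that contains neither $\xi_1(y^0,0)$ nor a constant evaluation point. Extending $\varphi$ radially and smoothing, we find $P\in\mathcal C$ with $h\ne0$ outside the interior of $U$. After a small change of $P$, its values $c$ satisfy Step 1.

For almost every choice of a point $x_*\in\operatorname{int}U$, values $f_*$ and $g_*>0$, and a matrix $H$, the set
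$$\{v\in\mathbb R^m\mid(x_*,(f_*,v,g_*),H)\in(\overline W)_c\}$$
has dimension at most $m-(n-1)\le0$, and so is finite. Fix such a choice, and a radius $\rho>0$ for which the sphere $\|v\|=\rho$ misses this set.

Let $S$ be a small sphere around $x_*$. Change $P$ inside $U$, keeping $g>0$, so that $h\ne0$ on and outside $S$, and so that $f=f_*$, $\|h\|=\rho$ and $g=g_*$ on $S$. If $S$ is small enough, the compact set $\{(x,P(x),H)\mid x\in S\}$ misses $(\overline W)_c$.

Apply Theorem 2.7 along $S$, and patch the result into $P$ with a cutoff function. This changes $P$ by an arbitrarily $C^0$-small amount near $S$. We obtain $\tilde P\in\mathcal C$ whose feasible points all lie strictly inside $\vartheta(S)$, and whose 1-jets along $\vartheta(S)$ avoid $W_c$.

No g.c. point of $\Phi(\tilde P)$ with $t<1$ has its moving point on $\vartheta(S)$. So, on the component of $(y^0,0)$ in $\Gamma(\tilde P)\cap\{t<1\}$, the moving point stays outside $\vartheta(S)$. If $\Gamma(\tilde P)$ reached $t=1$, then so would the closure of this component. At such a limit point no evaluation point is feasible, contrary to (E3). Hence $\Phi$ fails on $\tilde P$, and on a neighbourhood of it by Lemma 2.4. $\square$

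## 5. CONCLUSIONS

For boundary conditions on admissible cubical pairs, we have determined when the embedding approach can find a feasible point without jumps. It can do so exactly when the condition implies that a feasible point exists. A semialgebraic, generically *JJT*-regular embedding achieves this, and it depends on the condition only through the resolution $L$. For conditions on the boundary of a cube with $n>m$, no definable regular embedding with one moving point achieves it.

The result has three limitations. First, the path yields a feasible point, which need not be stationary for $P$, so a descent phase must follow. Second, the proof gives no useful bound on $N_0$, and we make no claim of numerical efficiency. The least number of evaluation points needed for a given $\varphi$ remains to be found. Third, the characterization leaves open the case in which $m\ge3$ is odd, $\dim D\ge2m-2$ and $A$ is not contractible in $D$. This lies in the range where the extension problem itself is undecidable, see [12].

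## REFERENCES

[1] J. C. Alexander and J. A. Yorke: The homotopy continuation method: numerically implementable topological procedures. Trans. Amer. Math. Soc. 242 (1978), 271–284.

[2] S. Allende Alonso, J. Guddat, and D. Nowack: A modified standard embedding for linear complementarity problems. Kybernetika 40 (2004), 551–570.

[3] D. W. Anderson: A generalization of the Eilenberg–Moore spectral sequence. Bull. Amer. Math. Soc. 78 (1972), 784–786.

[4] A. K. Bousfield: On the homology spectral sequence of a cosimplicial space. Amer. J. Math. 109 (1987), 361–394.

[5] G. Bouza Allende and J. Guddat: A new regular multiplier embedding. Kybernetika 49 (2013), 236–257.

[6] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. 32 (1978), 887–899.

[7] D. Dentcheva, J. Guddat, J.-J. Rückmann, and K. Wendler: Pathfollowing methods in nonlinear optimization III: Lagrange multiplier embedding. ZOR 41 (1995), 127–152.

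[8] L. van den Dries: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge 1998.

[9] W. G. Dwyer: Strong convergence of the Eilenberg–Moore spectral sequence. Topology 13 (1974), 255–265.

[10] Y. Eliashberg and N. Mishachev: Introduction to the h-Principle. Amer. Math. Soc., Providence 2002.

[11] G. Feng, Z. Lin, and B. Yu: Existence of an interior pathway to a Karush–Kuhn–Tucker point of a nonconvex programming problem. Nonlinear Anal. 32 (1998), 761–768.

[12] P. Franek and M. Krčál: Robust satisfiability of systems of equations. J. ACM 62 (2015), Article 26.

[13] W. Gómez, J. Guddat, H. Th. Jongen, J.-J. Rückmann, and C. Solano: Curvas críticas y saltos en la optimización no lineal. EMIS Electronic Monographs, 2000.

[14] R. L. Graham, B. L. Rothschild, and J. H. Spencer: Ramsey Theory. Second edition. Wiley, New York 1990.

[15] J. Guddat, F. Guerra, and H. Th. Jongen: Parametric Optimization: Singularities, Pathfollowing and Jumps. Teubner and Wiley, Chichester 1990.

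[16] J. Guddat, F. Guerra, and D. Nowack: On the role of the Mangasarian–Fromovitz constraint qualification for penalty-, exact penalty- and Lagrange multiplier methods. In: Mathematical Programming with Data Perturbations (A. V. Fiacco, ed.), Marcel Dekker, New York 1998, pp. 159–183.

[17] H. Th. Jongen, P. Jonker, and F. Twilt: Critical sets in parametric optimization. Math. Programming 34 (1986), 333–353.

[18] O. R. Musin: Homotopy groups and quantitative Sperner-type lemma. arXiv:2007.08715.

[19] S. S. Podkorytov: On homotopy invariants of finite degree. arXiv:1209.1952.

[20] D. L. Rector: Steenrod operations in the Eilenberg–Moore spectral sequence. Comment. Math. Helv. 45 (1970), 540–552.

[21] B. E. Shipley: Convergence of the homology spectral sequence of a cosimplicial space. Amer. J. Math. 118 (1996), 179–207.

[22] S. Smale: A convergent process of price adjustment and global Newton methods. J. Math. Econom. 3 (1976), 107–120.

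[23] D. Sullivan: Genetics of homotopy theory and the Adams conjecture. Ann. of Math. 100 (1974), 1–79.

[24] L. Vokřínek: Decidability of the extension problem for maps into odd-dimensional spheres. Discrete Comput. Geom. 57 (2017), 1–11.
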